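# A short convergence proof for split equilibrium problems and fixed point problems of α-nonexpansive multi-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Wang studied a Mann-type iteration for a split equilibrium problem and finitely many compact-valued α-nonexpansive mappings, $0\le\alpha<1$, in Hilbert spaces. We give a short proof of their convergence theorem. The bifunctions satisfy the usual monotonicity, convexity and semicontinuity conditions, common solutions exist and are endpoints of the mappings, and the weights and resolvent parameters stay away from zero. Under these assumptions the iterates converge weakly to a common solution. They converge strongly if one mapping is hemicompact, or is sequentially completely continuous for the Hausdorff metric. The proof shows that the mappings and the resolvents obey distance estimates of the same form, so that one elementary lemma identifies all weak limits. It also removes an extra semicontinuity hypothesis and doubles the range of step sizes.

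**Key Words and Phrases:** α-nonexpansive multi-valued mapping, split equilibrium problem, fixed point, condition (E).

**2020 Mathematics Subject Classification:** 47H10, 47J25, 54H25.

## 1. Introduction

In what follows, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex subsets of real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $L=\|A\|^2$ is the spectral radius of $A^*A$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

The equilibrium problem of Blum and Oettli [4] for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
Given bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, the split equilibrium problem asks for a point of
$$SEP(F_1,F_2)=\{x\in EP(F_1): Ax\in EP(F_2)\}.$$
Iterative methods for it were given by He [10] in 2012 and by Kazmi and Rizvi [12] in 2013.

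Let $CB(C)$ be the family of nonempty closed bounded subsets of $C$, equipped with the Hausdorff metric $H$, and let $K(C)$ consist of its compact members. For $T:C\to CB(C)$ put $F(T)=\{x\in C:x\in Tx\}$. A point $p$ with $Tp=\{p\}$ is an *endpoint* of $T$. The mapping $T$ is

(i) *α-nonexpansive* if
$$H(Tx,Ty)^2\le(1-2\alpha)\|x-y\|^2+\alpha\, d(y,Tx)^2+\alpha\, d(x,Ty)^2,\quad\forall x,y\in C;\tag{1.1}$$

(ii) *sequentially completely continuous* if each bounded sequence $\{z_n\}\subset C$ has a subsequence for which $\{Tz_{n_k}\}$ converges in $(CB(C),H)$;

(iii) *hemicompact* if each sequence $\{z_n\}\subset C$ with $d(z_n,Tz_n)\to0$ has a strongly convergent subsequence.

Single-valued α-nonexpansive mappings are due to Aoyama and Kohsaka [2].

In 2016, Suantai et al. [18] combined the split equilibrium problem with the fixed point problem of a $\frac12$-nonspreading multi-valued mapping, which is the case $\alpha=\frac12$. Onjai-Uea and Phuengrattana [16] then considered hybrid-type mappings. In 2023, Li, Zhang and Wang [14, Theorem 4.1] proved weak and strong convergence for finite families of compact-valued α-nonexpansive mappings with $0\le\alpha<1$. Their proof derives three successive descent estimates. It identifies weak limits by different arguments for the mappings, for $F_1$ and for $F_2$, and it estimates further Hausdorff distances to obtain strong convergence.

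Our purpose is to prove all three conclusions of that theorem more simply. The main observation is that the α-nonexpansive mappings and the resolvents of both bifunctions satisfy inequalities of the form
$$d(z,Sq)\le\|z-q\|+\text{a residual at } z.$$
Once the residuals tend to zero, a single lemma solves all the fixed point and equilibrium problems at a weak cluster point $q$, and also shows that $q$ is unique. One descent estimate makes all the residuals tend to zero, and strong convergence follows from compactness alone. The only nonelementary result we quote is the existence of resolvents, without which the iteration is not defined.

Several ingredients have earlier sources.

- The descent estimate is a standard Fejér argument. Byrne, Censor, Gibali and Reich [5] allow step sizes in $(0,2/L)$ for split null point problems. Cegielski [6] and Cegielski, Reich and Zalas [7] give general theories for single-valued operators, in which demiclosedness is a hypothesis.
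- The limit lemma is the argument of Opial [17], in the compact-valued form used by Lami Dozo [13]. The resolvent estimates are standard for monotone operators [3].
- For mappings, the inequality displayed above is condition (E) of García-Falset, Llorens-Fuster and Suzuki [9]. See [1] for its multi-valued version and [19] for its use with equilibrium problems.

Lemma 3.1 below derives condition (E) from (1.1) by the triangle inequality alone. The closest earlier estimates we know are a quadratic one of Naraghirad, Wong and Yao [15] for single-valued mappings and the inner product estimate [14, Lemma 3.5].

## 2. Preliminaries

In this section and the next, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. We use the triangle inequalities
$$d(y,B)\le\|x-y\|+d(x,B),\qquad d(x,B')\le d(x,B)+H(B,B').\tag{2.1}$$
For $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, expanding the inner products gives
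$$\Big\|\sum_{j=0}^m\lambda_ja_j\Big\|^2=\sum_{j=0}^m\lambda_j\|a_j\|^2-\sum_{j<k}\lambda_j\lambda_k\|a_j-a_k\|^2.\tag{2.2}$$

The standing conditions on a bifunction $F:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [4, 8] *If $F$ satisfies (A1)–(A4), then for each $r>0$ and $x\in\mathcal H$ there is a unique $z\in C$ such that*
$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{2.3}$$

This point is the *resolvent* $J_r^Fx$. It is immediate from (2.3) that
$$J_r^Fp=p\iff p\in EP(F).\tag{2.4}$$

**Lemma 2.2.** *Let $z_n\rightharpoonup q$ in $\mathcal H$ and let $K\subset\mathcal H$ be nonempty and compact. If*
$$d(z_n,K)\le\|z_n-q\|+o(1),$$
*then $q\in K$.*

*Proof.* Choose $b_n\in K$ nearest to $z_n$, and pass to a subsequence with $b_n\to b\in K$. Then $\|z_n-b\|\le\|z_n-q\|+o(1)$. Since $\{z_n\}$ is bounded and converges weakly to $q$,
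$$\|q-b\|^2=\|z_n-b\|^2-\|z_n-q\|^2-2\langle z_n-q,q-b\rangle\le o(1).$$
Hence $q=b\in K$. ∎

## 3. Distance estimates

We now obtain the inequalities to which Lemma 2.2 will be applied, first for mappings and then for resolvents.

**Lemma 3.1.** *Let $T:C\to CB(C)$ be α-nonexpansive with $0\le\alpha<1$. Then, for all $x,y\in C$,*
$$d(x,Ty)\le d(x,Tx)+H(Tx,Ty)\le\|x-y\|+\frac{2}{1-\alpha}\,d(x,Tx).\tag{3.1}$$
*In particular, if $p$ is an endpoint of $T$, then $\|y-p\|\le\|u-p\|$ for all $u\in C$ and $y\in Tu$.*

*Proof.* Put $\rho=\|x-y\|$, $\delta=d(x,Tx)$ and $D=\delta+H(Tx,Ty)$. By (2.1), $d(x,Ty)\le D$ and $d(y,Tx)\le\rho+\delta$. So (1.1) gives
$$(D-\delta)^2\le(1-2\alpha)\rho^2+\alpha(\rho+\delta)^2+\alpha D^2,$$
that is,
$$(1-\alpha)(D^2-\rho^2)\le2\delta(D+\alpha\rho)-(1-\alpha)\delta^2\le2\delta(D+\rho).$$
If $D+\rho=0$, then (3.1) is trivial. Otherwise, dividing by $(1-\alpha)(D+\rho)$ proves it. Finally, if $Tp=\{p\}$ and $y\in Tu$, then (3.1) yields $\|y-p\|\le H(Tp,Tu)\le\|p-u\|$. ∎

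**Lemma 3.2.** *Let $F$ satisfy (A1)–(A4), and let $z=J_r^Fx$, where $r>0$ and $x\in\mathcal H$. Then*
$$\langle z-p,x-z\rangle\ge0,\quad\forall p\in EP(F),\tag{3.2}$$
$$\|z-J_1^Fq\|\le\|z-q\|+\frac{\|x-z\|}{r},\quad\forall q\in\mathcal H.\tag{3.3}$$

*Proof.* Let $z'=J_1^Fq$. Test the inequality defining $z$ at $z'$, test the one defining $z'$ at $z$, and add. By (A2),
$$\Big\langle z-z',\frac{x-z}{r}-(q-z')\Big\rangle\ge0.$$
For $q=p\in EP(F)$ we have $z'=p$ by (2.4), and (3.2) follows. For general $q$, the same inequality reads
$$\|z-z'\|^2\le\Big\langle z-z',\frac{x-z}{r}+z-q\Big\rangle,$$
and the Cauchy–Schwarz inequality gives (3.3). ∎

## 4. Convergence results

**Theorem 4.1.** *Let $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy (A1)–(A4). For $i=1,\dots,m$, let $T_i:C\to K(C)$ be α-nonexpansive for some $\alpha\in[0,1)$, which may depend on $i$. Suppose that*
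$$\Theta=SEP(F_1,F_2)\cap\bigcap_{i=1}^mF(T_i)\ne\emptyset.$$
*Let $x_1\in C$ and*
$$\begin{cases}u_n=J_{r_n}^{F_1}\big(I-\gamma A^*(I-J_{r_n}^{F_2})A\big)x_n,\\[2pt] x_{n+1}=\alpha_{0,n}x_n+\sum_{i=1}^m\alpha_{i,n}y_n^i,\qquad y_n^i\in T_iu_n\ \text{arbitrary},\end{cases}\tag{4.1}$$
*where $\alpha_{i,n}\in(0,1)$, $\sum_{i=0}^m\alpha_{i,n}=1$, $r_n>0$, $\gamma>0$ and $\gamma L<2$. Suppose also that*

*(C1) every point of $\Theta$ is an endpoint of every $T_i$;*

*(C2) $\liminf_{n}\alpha_{0,n}\alpha_{i,n}>0$ for $i=1,\dots,m$;*

*(C3) $\liminf_{n}r_n>0$.*

*Then*

*(i) $\{x_n\}$ converges weakly to a point of $\Theta$;*

*(ii) the convergence is strong if some $T_j$ is sequentially completely continuous;*

*(iii) the convergence is strong if some $T_j$ is hemicompact.*

*Proof.* Put
$$v_n=J_{r_n}^{F_2}Ax_n,\qquad e_n=Ax_n-v_n,\qquad w_n=x_n-\gamma A^*e_n,$$
so that $u_n=J_{r_n}^{F_1}w_n$. Conclusion (i) takes three steps.

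**Step 1.** *The residuals tend to zero.*

Let $p\in\Theta$. By (3.2) for $F_2$,
$$\langle A^*e_n,x_n-p\rangle=\|e_n\|^2+\langle e_n,v_n-Ap\rangle\ge\|e_n\|^2,$$
and therefore
$$\|w_n-p\|^2\le\|x_n-p\|^2-\gamma(2-\gamma L)\|e_n\|^2.$$
Set $R_n=\gamma(2-\gamma L)\|e_n\|^2+\|w_n-u_n\|^2$. Lemma 3.1 with (C1), followed by (3.2) for $F_1$, gives
$$\|y_n^i-p\|^2\le\|u_n-p\|^2\le\|w_n-p\|^2-\|w_n-u_n\|^2\le\|x_n-p\|^2-R_n.$$
Apply (2.2) with $a_0=x_n-p$ and $a_i=y_n^i-p$, keeping only the pairs $(0,i)$ in the last sum. Since $\alpha_{0,n}\le1$, we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\sum_{i=1}^m\alpha_{0,n}\alpha_{i,n}\big(R_n+\|x_n-y_n^i\|^2\big).\tag{4.2}$$
Thus $\|x_n-p\|$ is nonincreasing, $\{x_n\}$ is bounded, and the sum in (4.2) tends to zero. By (C2), the vectors $e_n$, $w_n-u_n$ and $x_n-y_n^i$ tend to zero. Since $x_n-w_n=\gamma A^*e_n$, it follows that
$$u_n-x_n\to0,\qquad d(u_n,T_iu_n)\le\|u_n-y_n^i\|\to0.\tag{4.3}$$

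**Step 2.** *Every weak cluster point $q$ of $\{x_n\}$ lies in $\Theta$.*

As $C$ is weakly closed, $q\in C$. Along a subsequence, $x_n\rightharpoonup q$, and hence $u_n\rightharpoonup q$ and $v_n\rightharpoonup Aq$. By (3.1), (3.3), Step 1 and (C3),
$$\begin{aligned}d(u_n,T_iq)&\le\|u_n-q\|+o(1),\\ \|u_n-J_1^{F_1}q\|&\le\|u_n-q\|+o(1),\\ \|v_n-J_1^{F_2}Aq\|&\le\|v_n-Aq\|+o(1).\end{aligned}$$
Lemma 2.2, applied to the compact sets $T_iq$, $\{J_1^{F_1}q\}$ and $\{J_1^{F_2}Aq\}$, gives
$$q\in T_iq,\qquad q=J_1^{F_1}q,\qquad Aq=J_1^{F_2}Aq.$$
So $q\in\Theta$ by (2.4).

**Step 3.** *There is only one weak cluster point.*

Let $q,q'$ be weak cluster points. By Steps 1 and 2, both $\lim\|x_n-q\|$ and $\lim\|x_n-q'\|$ exist. By symmetry we may assume that $\|x_n-q'\|\le\|x_n-q\|+o(1)$. Lemma 2.2 with $K=\{q'\}$, along a subsequence converging weakly to $q$, gives $q=q'$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point $q\in\Theta$, which proves (i).

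For (ii) and (iii) it suffices to find a strongly convergent subsequence of $\{u_n\}$. Indeed, by (4.3) and (i), the corresponding subsequence of $\{x_n\}$ then converges strongly to $q$, and $\|x_n-q\|$ is nonincreasing.

In case (iii), such a subsequence exists by (4.3) and the definition of hemicompactness.

In case (ii), there are $B\in CB(C)$ and a subsequence with $H(T_ju_{n_k},B)\to0$. The closed set $B$ is a Hausdorff limit of compact sets, so it is totally bounded and hence compact. By (2.1) and (4.3),
$$d(u_{n_k},B)\le d(u_{n_k},T_ju_{n_k})+H(T_ju_{n_k},B)\to0.$$
Thus $\{u_{n_k}\}$ has a strongly convergent subsequence. ∎

**Remark 4.2.** Theorem 4.1 contains [14, Theorem 4.1]. That theorem assumes in addition that $\gamma<1/L$, that $F_2$ is upper semicontinuous in its first argument, and that every fixed point of $T_i$ is an endpoint of $T_i$. The existence theorems of [14, Section 3] are separate statements, which we neither use nor reprove.

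**Remark 4.3.** The restriction $\gamma L<2$ is sharp. Take $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $A=I$, $F_1=F_2=0$, $m=1$, $T_1x=\{-x\}$ and $\alpha_{0,n}=\alpha_{1,n}=\frac12$. Then $L=1$, $\Theta=\{0\}$ and $x_{n+1}=\frac\gamma2x_n$. For $\gamma\ge2$ and $x_1\neq0$, the iterates do not tend to $0$.

**Remark 4.4.** The definition of sequential complete continuity in [14] does not name the mode of convergence. We have used the Hausdorff metric, the only metric on sets in that paper. The argument for [14, (4.15)] uses only that $d(p,T_jx_{n_k})\to0$ for some point $p$, together with $\|x-p\|\le d(x,B)+d(p,B)$. This inequality fails for general sets $B$, and the weaker property does not imply strong convergence.

To see this, take Hundal's [11] closed convex sets $C_1,C_2\subset\ell^2$ with $C_1\cap C_2=\{0\}$, for which some orbit of the product of projections $P_{C_2}P_{C_1}$ does not converge strongly. This product equals $\frac14I+\frac34S$ with $S$ nonexpansive (see [5, Remark 2.2]), and its only fixed point is $0$. The mapping $T_1x=\{0,Sx\}$ is nonexpansive, has the endpoint $0$ as its only fixed point, and satisfies $d(0,T_1x)=0$ for all $x$. With $C=Q=\ell^2$, $A=I$, $F_1=F_2=0$, $m=1$ and $\alpha_{0,n}=\frac14$, Hundal's orbit is generated by (4.1).
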